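# Sharp Last-Iterate Rates for Two-Point Gaussian Zeroth-Order SGD: Finite Noise Moments and a Transition at $T\asymp d\kappa^2$

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the last iterate of same-sample two-point Gaussian zeroth-order SGD on $L$-smooth, $\mu$-strongly convex objectives, with $\kappa=L/\mu$. For the unmodified horizon-free stepsizes we prove that, after a burn-in and with probability $1-\delta$, the leading error term is
$$
\frac{\sigma^2}{\mu T}\Big[d\log\Big(e+\frac{d\kappa^2}{T}\Big)+\log\frac{e\kappa}{\delta}\Big].
$$
This removes a factor $\kappa$, the factor $\log T$ and the product of dimension and confidence from the bound of Ye (2026a). Sub-Gaussian noise is not required. A moment of any order $p>2$ suffices, without clipping, at the price of a remainder that is sharp up to $(\log e\kappa)^{4/p}$.

For $d\ge\kappa$ we prove a matching lower bound on the leading term. In that regime the method becomes minimax optimal after order $d\kappa^2$ iterations, and not earlier. The upper bound couples the iterates to a controlled Langevin diffusion on a random clock. The lower bound uses the noise level as a switch that drives the objective upward.

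## 1 Introduction

Consider the problem
$$
\min_{x\in\mathbb R^d} f(x)=\mathbb E_\xi[f(x;\xi)],
$$
where each sample $f(\cdot;\xi)$ can be evaluated at two points and no gradients are returned. The basic method takes a finite difference along a Gaussian direction and makes a stochastic gradient step (Ghadimi and Lan, 2013; Nesterov and Spokoiny, 2017). We ask how accurate the final point of a single run is.

Ye (2026a) proved a high-probability bound for this point under sub-Gaussian gradient noise. With the problem parameters written out, its leading noise term is
$$
c_T^2\,\frac{\kappa\,d\,\sigma^2\,\ell_T\log T}{\mu T},\qquad
\ell_T\asymp\log\frac{d\kappa\log T}{\delta},\qquad c_T=e^{O(1+\ell_T/(d\kappa))}.
\tag{1.1}
$$
The information-theoretic lower bound is only $\sigma^2(d+\log(1/\delta))/(\mu T)$. We determine how much of this gap is due to the algorithm, and how much light tails matter.

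The first difficulty is that the usual last-iterate arguments charge the entire variance $d\sigma^2$ of the estimator at every time scale. They therefore cannot give a logarithm-free bound. We use the fact that most of this variance is isotropic and conditionally Gaussian. That part can drive a stationary Langevin diffusion, whose objective gap does not depend on the conditioning.

The second difficulty is that the temperature of the diffusion depends on the current point. This dependence has a real cost, which disappears only when $T$ reaches $d\kappa^2$.

**Contributions.**

1. Theorem 1 bounds the last iterate under a $p$-th moment condition, for any $p>2$. The recursion and its stepsizes are those of Ye (2026a).
2. For sub-Gaussian noise the bound is minimax optimal, including its dependence on $\delta$, once $T\ge d\kappa^2$ and $d\ge\log\kappa$ (Corollary 2). No averaging or horizon-dependent schedule is involved.
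3. Theorem 3 shows that the factor $\log(e+d\kappa^2/T)$ is necessary for $d\ge\kappa$, even with bounded noise. This gives the exact worst-case rate (Corollary 5).

Section 2 gives the setting and Section 3 the results. Sections 4 and 5 treat the upper and lower bounds. The lemmas are proved in the appendices.

### 1.1 Related Work

**Two-point methods.** Duchi et al. (2015) established minimax rates for convex problems. For strongly convex problems, Prokhorov et al. (2026) bound the expected squared distance of an accelerated batched method and match it from below up to logarithms. Ye (2026b) treats high-probability regret. Diffusion approximations of zeroth-order SGD are studied in arXiv:2612.19924. The closest result to ours is (1.1).

**Last iterates.** For nonsmooth problems, a logarithmic loss is unavoidable with standard stepsizes (Harvey et al., 2019) and, more generally, with horizon-free ones (de Feo, 2026). Horizon-dependent schedules remove it (Jain et al., 2021). In dimension one, Beretta et al. (2026) show that its presence depends on whether the noise is i.i.d. and additive. Liu and Zhou (2024) cover smooth problems, using the moving comparison point of Zamani and Glineur (2025).

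| Reference | Oracle | Noise | Leading last-iterate term, in units of $\sigma^2/(\mu T)$ |
|---|---|---|---|
| Liu and Zhou (2024) | gradient | sub-Gaussian | $\log T\,\log(1/\delta)$ |
| Ye (2026a) | two-point | sub-Gaussian | $c_T^2\,\kappa\, d\,\ell_T\log T$ |
| Theorem 1 | two-point | $p>2$ moments | $d\log(e+d\kappa^2/T)+\log(e\kappa/\delta)$ |

**Heavy tails and couplings.** Polynomial tail bounds for unclipped first-order methods appear in Eldowa and Paudice (2023) and Suvorikova et al. (2026). Liu (2026) treats the last iterate with clipping.

Steering an auxiliary diffusion and paying for the steering through Girsanov's theorem is an idea of Arnaudon, Thalmaier and Wang (2006). Altschuler and Chewi (2024) developed it into a local-error analysis for sampling. We add a random clock and a temperature selected after the trajectory has been observed.

## 2 Preliminaries and Assumptions

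### 2.1 Preliminaries

Let $d\ge2$ and write $|\cdot|$ for the Euclidean norm. Put
$$
T_0=32d\kappa,\qquad T_t=t+T_0,\qquad \gamma_t=\frac4{\mu T_t},
$$
so that $\gamma_tdL\le1/8$.

**Algorithm 1.** Fix $x_0$ and a radius $\alpha>0$. For $t=0,\dots,T-1$, draw $u_t\sim\mathcal N(0,I_d)$ and $\xi_t$ independently, and set
$$
x_{t+1}=x_t-\frac{\gamma_t d}{|u_t|^2}\,
\frac{f(x_t+\alpha u_t;\xi_t)-f(x_t-\alpha u_t;\xi_t)}{2\alpha}\,u_t .
$$

### 2.2 Assumptions

**Assumption 1.** The function $f$ is $L$-smooth and $\mu$-strongly convex.

**Assumption 2.** Almost every $f(\cdot;\xi)$ has an $L$-Lipschitz gradient. The noise $\varepsilon(x;\xi)=\nabla f(x;\xi)-\nabla f(x)$ is jointly measurable and has mean zero.

**Assumption 3.** Let $p>2$ and $p_0=\min\{p,4\}$. There are $0<\sigma\le\sigma_p$ such that, for all $x$,
$$
\mathbb E|\varepsilon(x;\xi)|^{p_0}\le\sigma^{p_0},\qquad \mathbb E|\varepsilon(x;\xi)|^{p}\le\sigma_p^{p}.
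$$

Ye (2026a) uses Assumptions 1 and 2 together with the condition $\mathbb E e^{\lambda|\varepsilon|^2}\le e^{\lambda\sigma^2}$ for $0<\lambda<\sigma^{-2}$. We call such noise *$\sigma$-sub-Gaussian*.

Constants $C,c>0$ may change from line to line and depend only on $p_0$. In particular, they are universal for $p\ge4$.

## 3 Main Results

Let $f^*=\min f$, $\Delta_0=f(x_0)-f^*$ and $\delta\in(0,1)$. Define
$$
\Lambda=\log(e\kappa),\qquad
\omega=p^2\Big(\frac\kappa T\Big)^{1-1/p}\Big(\frac{\Lambda^2}{\delta}\Big)^{1/p}.
$$

**Theorem 1 (Last iterate under finite moments).** Let Assumptions 1–3 hold. Suppose $T\ge T_0$, $\omega\le c$ and $dL\alpha\sqrt\Lambda\le\sigma$. Then $f(x_T)-f^*\le C\mathcal R$ with probability at least $1-\delta$, where
$$
\mathcal R=\frac{\sigma^2}{\mu T}\Big[d\log\Big(e+\frac{d\kappa^2}T\Big)+\log\frac{e\kappa}\delta\Big]
+\frac{d\sigma_p^2\omega^2}{L}
+\Big(\frac{T_0+\log(1/\delta)}T\Big)^3\Delta_0+Ld\alpha^2 .
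$$

The second term of $\mathcal R$ equals
$$
p^4\,\frac{d\sigma_p^2}{\mu T}\Big(\frac\kappa T\Big)^{1-2/p}\Big(\frac{\Lambda^2}\delta\Big)^{2/p}.
\tag{3.1}
$$
For fixed $p$ and $\sigma_p=\sigma$, the first term absorbs it whenever $\delta\ge\Lambda^2(\kappa/T)^{p/2-1}$.

**Corollary 2 (Sub-Gaussian noise).** Let Assumptions 1 and 2 hold with $\sigma$-sub-Gaussian noise, and let $dL\alpha\sqrt\Lambda\le\sigma$. If
$$
T\ge\max\{T_0,\ C\kappa\log^5(e\Lambda/\delta)\},
\tag{3.2}
$$
then the conclusion of Theorem 1 holds with a universal constant and without the term (3.1).

The next two results show that the stochastic terms are needed.

**Theorem 3 (The logarithm is necessary).** There are universal constants such that the following holds. Let $d\ge\kappa$, $T_0\le T\le c\,d\kappa^2$ and $\sigma>0$. There is an instance satisfying Assumptions 1 and 2, with $|\varepsilon|\le\sigma$ and $\Delta_0\le C\sigma^2/L$, on which
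$$
\mathbb P\Big(f(x_T)-f^*\ge c\,\frac{d\sigma^2}{\mu T}\log\frac{d\kappa^2}{T}\Big)\ge\frac34
$$
for all sufficiently small $\alpha$.

**Proposition 4 (Quadratic instances).**

(a) Let $\delta\le1/8$ and $r=\sigma^2(d+\log(1/\delta))/(\mu T)$. For every method making $T$ two-point queries, there is a $\sigma$-sub-Gaussian instance with $\Delta_0\le Cr$ on which its error is at least $cr$ with probability greater than $\delta$.

(b) Let $\delta\le1/64$ and $T\ge T_0$. There is an instance satisfying Assumptions 1–3, with $\sigma_p=\sigma$ and $\Delta_0=0$, on which Algorithm 1 has error at least $c\frac{d\sigma^2}{\mu T}(\kappa/T)^{1-2/p}\delta^{-2/p}$ with probability greater than $\delta$.

Part (a) follows from classical arguments and is included for completeness.

**Corollary 5 (Exact rate).** Let $d\ge\kappa$ and $\delta\le1/8$, assume (3.2), and take $\alpha$ sufficiently small. Over $\sigma$-sub-Gaussian instances with $\Delta_0\le C\sigma^2/L$, the worst-case $(1-\delta)$-quantile of $f(x_T)-f^*$ is
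$$
\Theta\Big(\frac{\sigma^2}{\mu T}\Big[d\log\Big(e+\frac{d\kappa^2}T\Big)+\log\frac1\delta\Big]\Big).
$$

*Proof.* The upper bound is Corollary 2, since $\Lambda\le d$. For the lower bound, use Proposition 4(a), together with Theorem 3 when $T\le c\,d\kappa^2$. ∎

**Remark (Scope).** The condition on $\alpha$ can always be met by enlarging $\sigma$. For Ye's choice $\alpha^2=1/(d(T+T_0))$, one adds $dL^2\Lambda/T$ to $\sigma^2$ and $\sigma_p^2$, and the last term of $\mathcal R$ is at most $L/T$.

Unlike Ye's theorem, ours has a burn-in and concerns one terminal time. A union bound makes it simultaneous over all admissible times $k$, with $\delta/k^2$ in place of $\delta$. We do not claim that the logarithmic factors are sharp when $d<\kappa$.

## 4 Convergence Analysis

Throughout this section the hypotheses of Theorem 1 are in force. Write $\mathbb E_t$ and $\|\cdot\|_q$ for the expectation and the $L^q$ norm conditional on the history $\mathcal F_t$ before step $t$. Set $\sigma_2=\sigma$ and
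$$
N=T+T_0,\quad\gamma=\gamma_T,\quad\rho=\gamma L,\quad R_0=\gamma d\sigma^2,\quad
\delta'=\frac{\delta}{100\Lambda^2},\quad n=\lceil N/2-T_0\rceil .
$$

We need a precision parameter $J$. Let $J=\lceil\Lambda\rceil$ if $N\ge d\kappa^{3/2}$ and $\omega\le\kappa^{-1/8}$, and let $J=1$ otherwise. Put $M=J^{1/(p_0-2)}$ and $\Gamma=6J^2M^2$. Then
$$
\Gamma\rho d\le C,\qquad \Gamma\le C\omega^{-1/4},\qquad R_0\Lambda/J\le C\mathcal R .
\tag{4.1}
$$
In the first case this holds because $\Gamma$ is polylogarithmic in $\kappa$ and $\rho d\le4\kappa^{-1/2}$. In the second case only the last inequality needs checking. If $N<d\kappa^{3/2}$, then $\log(e+d\kappa^2/T)\ge\Lambda/3$. Otherwise $\omega>\kappa^{-1/8}$, and $d\sigma_p^2\omega^2/L\ge R_0\omega^2/\rho\ge R_0\kappa^{1/4}/4$.

### 4.1 One Step and a Potential Lemma

Let $\bar f(x)=\mathbb Ef(x+\alpha|u|U)$, where $u\sim\mathcal N(0,I_d)$ and $U$ is independent and uniform in the unit ball. This function is $L$-smooth and $\mu$-strongly convex, and $0\le\bar f-f\le Ld\alpha^2/2$. Let $\bar x$ be its minimizer and $\bar\Delta=\bar f-\bar f(\bar x)$. It suffices to bound $\bar\Delta(x_T)$. Put
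$$
v_t=\sqrt d\,u_t/|u_t|,\qquad g_t=\nabla\bar f(x_t),\qquad G_t=\langle v_t,g_t\rangle,\qquad\varepsilon_t=\varepsilon(x_t;\xi_t).
$$

**Lemma 1.** We have $x_{t+1}=x_t-\gamma_t(G_t+A_t)v_t$, where $A_t=\langle v_t,\varepsilon_t\rangle+\beta_t$, $\mathbb E_t[A_tv_t]=0$ and $\mathbb E_t\beta_t^2\le C\sigma^2/\Lambda$. For $q\in\{2,p\}$ and $\mathcal F_t$-measurable $z$,
$$
\|A_t\|_q\le C\sqrt q\,\sigma_q,\qquad\|A_t\langle v_t,z\rangle\|_q\le Cq\sigma_q|z|.
$$
Moreover,
$$
\bar\Delta(x_{t+1})\le\bar\Delta(x_t)-\tfrac78\gamma_tG_t^2-\gamma_tG_tA_t+L\gamma_t^2dA_t^2 .
\tag{4.2}
$$

The next lemma is applied once before time $n$ and once after it.

**Lemma 2.** Let $V_t,D_t\ge0$ be adapted. Suppose that, for $t_0\le t<t_1$,
$$
V_{t+1}\le V_t-D_t+H_t+X_t+X_t'+U_t,
$$
where $X_t,X'_t$ are martingale differences and $U_t\ge0$ is $\mathcal F_{t+1}$-measurable. Let $j_t\ge0$ be deterministic with $(\sum_tj_t^{p/2})^{2/p}\le C\rho^{2-2/p}/L$. Assume that on $\{V_t\le R\}$, for $q\in\{2,p\}$,
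$$
\begin{gathered}
D_t\le C\rho R,\qquad \|X'_t\|_q\le Cq\Gamma\sqrt{\rho RD_t},\qquad \|U_t\|_{p/2}\le Cp^2d\sigma_p^2j_t,\\
\|X_t\|_2\le C\sigma\sqrt{\gamma D_t},\qquad\|X_t\|_p\le Cp\sigma_p\sqrt{j_tR}.
\end{gathered}
\tag{4.3}
$$
Let $R/\mathcal R$ be large enough, and $\omega$ small enough, in terms of these constants. Then, outside an event of probability $6\delta'$, the following conditions together imply $\max_{t_0\le t\le t_1}V_t\le R$:

(a) $V_{t_0}\le R/4$;

(b) $\sum_t\mathbb E_tU_t\le R/8$;

(c) $\sum_{t<k}H_t\le R/4$ for every $k$ such that $V_t\le R$ for all $t<k$.

### 4.2 The First Half of the Run

**Lemma 3.** With probability at least $1-\delta/5-6\delta'$,
$$
\mu|x_n-\bar x|^2+\bar\Delta(x_n)/\kappa\le C\mathcal R .
\tag{4.4}
$$

### 4.3 Coupling with a Langevin Diffusion

A control of energy $O(R)$ can raise the objective gap of a stationary Langevin diffusion only to $O(R)$.

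**Lemma 4.** Let $B$ be a Brownian motion for a filtration $(\mathcal G_r)$. Let $Y_0$ be $\mathcal G_0$-measurable with density proportional to $e^{-\bar f/\tau}$, let $b$ be progressively measurable and locally square integrable, and let
$$
dY_r=(b_r-\nabla\bar f(Y_r))\,dr+\sqrt{2\tau}\,dB_r .
\tag{4.5}
$$
Suppose $R\ge\tau(d+\log(2+LS))$. Outside an event of probability $e^{-R/\tau}$, all $0\le r'\le r\le S$ with $\int_0^r|b|^2\le8R$ satisfy
$$
\bar\Delta(Y_r)\le C_LR,\qquad|Y_r-Y_{r'}|^2\le C_L(r-r'+1/L)R,
$$
where $C_L$ is universal.

Let $\operatorname{clip}$ denote projection onto $[\sigma/J,M\sigma]$. It is used only in the analysis. With $\phi\sim\mathcal N(0,1)$ independent of $\xi$, define the local variance
$$
\nu(x)=\mathbb E\big[\operatorname{clip}(|\phi|\,|\varepsilon(x;\xi)|)^2\big]\in(0,2\sigma^2].
$$
Since $\mathbb E|\varepsilon(x;\xi)-\varepsilon(x';\xi)|^2\le L^2|x-x'|^2$, the function $\sqrt{\nu(\cdot)}$ is $L$-Lipschitz. Hence
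$$
|\nu(x)-\nu(x')|\le3\sigma\min\{\sigma,L|x-x'|\}.
\tag{4.6}
$$

For $n\le t\le T$ let $s_t=K/L+\sum_{i=t}^{T-1}\gamma_i$, where $K\ge1$ is a constant fixed in Appendix B.5. Then $s_n\ge1/\mu$, $s_n-s_T\le4/\mu$ and $s_t\le2s_{t+1}$. Comparison with integrals gives, for $y\ge0$,
$$
\sum_{t=n}^{T-1}\frac\gamma{s_{t+1}}\le C\Lambda,\qquad
\sum_{t=n}^{T-1}\frac\gamma{s_{t+1}}\min\{1,\sqrt{y\mu s_t}\}\le C\log(e+y).
\tag{4.7}
$$
For a reference variance $\nu$ in the grid $\mathcal V=\{k\sigma^2/J:1\le k\le2J\}$, define the mismatch
$$
\mathcal D_\nu=d\sum_{t=n}^{T-1}\frac{\gamma^2}{s_{t+1}}\,|\nu-\nu(x_t)| .
$$

**Lemma 5.** There is a constant $C_*\ge4$ with the following property. Fix $\nu\in\mathcal V$ and $R\ge C_*\mathcal R$. Outside an event of probability $9\delta'$, if (4.4) holds and $C_*\mathcal D_\nu\le R$, then
$$
\bar\Delta(x_T)\le CR,\qquad|x_t-x_T|^2\le Cs_tR^2/R_0\quad(n\le t\le T).
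\tag{4.8}
$$

### 4.4 Proof of Theorem 1

*A common event.* By (4.7), $C_*\mathcal D_\nu\le\Lambda R_1$ always holds, for some $R_1=C\mathcal R\ge C_*\mathcal R$. Apply Lemma 5 to every $\nu\in\mathcal V$ and every level $R=2^iR_1$ with $0\le i\le\lceil\log_2\Lambda\rceil$. There are at most $8\Lambda^2$ pairs. Together with Lemma 3, the failure probability is at most $72\Lambda^2\delta'+\delta/5+6\delta'<\delta$. We work on the complementary event.

*Choice of temperature.* Choose $\nu\in\mathcal V$ within $\sigma^2/J$ of $\nu(x_T)$. Let $R$ be the smallest level with $R\ge C_*\mathcal D_\nu$. Then (4.8) holds, and $R\le R_1+2C_*\mathcal D_\nu$.

*Closing the bound.* By (4.8),
$$
\frac{L^2|x_t-x_T|^2}{\sigma^2}\le C\,\frac{d\kappa^2}{T}\Big(\frac R{R_0}\Big)^2\mu s_t .
$$
Hence (4.6), (4.7) and (4.1) give
$$
\mathcal D_\nu\le CR_0\Big[\frac\Lambda J+\log\Big(e+\frac{d\kappa^2}T\Big)+\log\frac R{R_0}\Big]
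\le C\mathcal R+C\sqrt{R_0R}.
$$
Since $R_0\le4\mathcal R$, we obtain $R\le C\mathcal R+C\sqrt{\mathcal RR}$, and so $R\le C\mathcal R$. The first inequality in (4.8) completes the proof. ∎

*Proof of Corollary 2.* Sub-Gaussian noise has $L^q$ norm at most $C\sqrt q\,\sigma$ for every $q\ge2$. Take $p=4+\log(T\Lambda^2/(\kappa\delta))$. Then $\omega\le ep^2\kappa/T$, and (3.1) is at most $C(p^5\kappa/T)\,d\sigma^2/(\mu T)$. Condition (3.2) gives $p^5\kappa/T\le C$ and $\omega\le c$. ∎

## 5 Lower Bounds

Apart from the algorithm's parameters and $N,\gamma,\rho,v_t$, notation in this section is local.

### 5.1 Proof of Theorem 3

The instance has three blocks $x=(z,w,y)$. The block $z$ is a clock that switches the noise on and off. The block $w$ responds quickly to the noise level and selects one of several affine functions of $y$. Descending along the selected function raises all the later ones.

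Maxima of affine functions with this last property go back to Harvey et al. (2019). An auxiliary coordinate that distinguishes times also appears in de Feo (2026).

*Normalization.* The algorithm is equivariant under rescaling of $x$ and $f$. We may therefore take $\mu=1$, $L=\kappa$ and $\sigma^2=350N/d$. For a fixed instance, $x_T$ converges almost surely as $\alpha\to0$ to the last iterate of
$$
x_{t+1}=x_t-\gamma_tv_tv_t^\top\nabla f(x_t;\xi_t),
$$
so it suffices to treat this recursion.

Let $K=d\kappa^2/N$, so that $K\le\kappa\le d$. Let $m$ be the largest odd integer with $10^{80m}\le K$, and put
$$
\beta=10^{-4m},\qquad D_k=10^{-4k}\beta^2\quad(1\le k\le m),\qquad D=\sum_kD_k\le\beta^2 .
$$
Then $K\ge\beta^{-20}$, $D_m=\beta^3$ and $\gamma_t\le\beta^{40}$. Asymptotic notation below is uniform as $K\to\infty$. The *duration* of a set of steps is the sum of their $\gamma_t$.

*The affine functions.* Choose $g_1,\dots,g_m\in\mathbb R^m$ with
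$$
|g_k|^2=\frac1{D_k},\qquad\langle g_k,g_{k+1}\rangle=-\frac5{D_k},\qquad\langle g_k,g_i\rangle=-\frac1{D_k}\quad(i\ge k+2).
$$
Such vectors exist because, after the diagonal is normalized to one, the off-diagonal absolute row sums are at most $10/99$. Note that $|g_i|\le\beta^{-3/2}$. Put
$$
\ell_0=2,\qquad \ell_1(y)=4+\langle g_1,y\rangle,\qquad \ell_i(y)=\langle g_i,y\rangle\quad(i\ge2).
$$

The *ideal path* starts at $y=0$, which we call segment $0$. Its $k$-th segment moves with velocity $-g_k$ for duration $D_k$. After a fraction $a\in[0,1]$ of segment $k\ge1$,
$$
\begin{gathered}
\ell_k=k+3-a,\qquad\ell_{k+1}=k-1+5a,\\
\ell_i=k-1+a\quad(i\ge k+2),\qquad\ell_i\le i+2.01\quad(i<k).
\end{gathered}
$$
Thus, on every segment $k\ge0$,
$$
\ell_k\ge\ell_i+1.99\quad(i\ne k,\ i\equiv k\bmod2),\qquad\ell_k\ge\ell_i-2\quad(\text{all }i).
\tag{5.1}
$$

*The objective.* Split the remaining $d-m$ coordinates as evenly as possible between $z$ and $w$. Define
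$$
\operatorname{smax}(a)=\max_\pi\{\langle\pi,a\rangle-|\pi|^2/2\},
$$
where $\pi$ ranges over the probability simplex. This function is convex, nondecreasing and $1$-smooth, and it lies between $\max_i a_i-\frac12$ and $\max_i a_i$. Its gradient is the maximizer $\pi$, which is the $k$-th vertex whenever $a_k\ge a_i+1$ for all $i\ne k$. Let
$$
f(x)=\frac{|x|^2}2+\frac{|w|^2}{2\beta^4}
+\operatorname{smax}\big((\ell_i(y)+\mathbf 1_{\{i\text{ even}\}}B(w))_{i=0}^m\big),
\qquad B(w)=\sqrt{1+\beta^{-4}|w|^2}-6 .
$$
This function is $1$-strongly convex and $O(m\beta^{-4})$-smooth. Its partial gradients are $z$, $k(x)w$ and $y+\sum_{i\ge1}\pi_ig_i$, where $k(x)\in[1+\beta^{-4},1+2\beta^{-4}]$.

*The noise.* Set $q_0=400e^{D/4}$. Let $q_k=q_{k-1}-800D_k$ for odd $k$, and $q_k=q_{k-1}-100D_k$ for even $k$. Define $\psi:[0,\infty)\to[0,1]$ as follows:

- $\psi=1$ on $[q_0,\infty)$ and $\psi=0$ on $[0,q_m]$;
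- on $[q_k,q_{k-1}-\beta^4]$, $\psi=1$ for even $k$ and $\psi=0$ for odd $k$;
- $\psi$ is linear on the remaining intervals.

For a uniform sign $\xi$, put
$$
f(x;\xi)=f(x)+\xi\sigma\int_0^{|z|}\psi(r^2)\,dr .
$$
The gradient noise has norm $\sigma\psi(|z|^2)\le\sigma$. Its Lipschitz constant is $O(\sigma\beta^{-4})=O(\kappa\beta^6)$, because $\sigma^2=350\kappa^2/K$. So Assumptions 1 and 2 hold for large $K$.

*Reduction to three recursions.* Define
$$
Q_t=\frac{T_t}N|z_t|^2,\qquad W_t=\frac{T_t}N\beta^{-4}|w_t|^2,\qquad\chi_t=\psi(|z_t|^2)^2 .
$$
Start from $Q_0=400$, $W_0=140$ and $y_0=0$. Since $f\ge-4$, we have $\Delta_0=O(N/T_0)=O(\sigma^2/L)$.

Stop the process if $\max\{Q_t,W_t\}>500$ or $|y_t|>\beta^{-2}$. Until then, $|\nabla f(x_t)|^2=O(\beta^{-4}N/T_0)=O(\beta^{16}\sigma^2)$. For an orthogonal projection $P$ and a fixed vector $g$,
$$
\mathbb E|Pv_tv_t^\top g|^2=\frac d{d+2}\big(\operatorname{rank}(P)|g|^2+2|Pg|^2\big).
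$$
Using this and $T_{t+1}/T_t=1+\gamma_t/4$, we obtain
$$
\begin{aligned}
\mathbb E_tQ_{t+1}-Q_t&=\gamma_t\big[700\chi_t-\tfrac74Q_t+O(\beta^{10})\big],\\
\mathbb E_tW_{t+1}-W_t&=\gamma_t\beta^{-4}\big[700\chi_t-\lambda_tW_t+O(\beta^{10})\big],\qquad\lambda_t\in[2,5],\\
\mathbb E_ty_{t+1}-y_t&=-\gamma_t\big[y_t+\textstyle\sum_{i\ge1}\pi_{t,i}g_i\big].
\end{aligned}
\tag{5.2}
$$

The conditional variances of $Q_{t+1}$ and $W_{t+1}$ are $O(\beta^{-4}\gamma_t/d+\beta^{-8}\gamma_t^2)$. They sum to $O(\beta^{-4}d^{-1}\log d)=O(\beta^{15})$. The conditional variances of $y_{t+1}$ sum to $O(m\sigma^2/T_0)=O(m/K)$. By Doob's inequality, with probability $1-o(1)$ the three stopped martingale parts never exceed $\beta^5$ in norm.

Work on this event. After its martingale part is subtracted, each process satisfies (5.2) pathwise, with an error $O(\beta^5)$ inside the bracket. Consequently $Q_t\le400+o(1)$, $W_t\le350+o(1)$ and $|y_t|\le\beta^{-3/2}+o(1)$. The process is therefore never stopped.

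*The clock.* Phase $0$ begins at $t=0$. For $1\le k\le m$, phase $k$ begins when $|z_t|^2$ first falls below $q_{k-1}$.

Let $r_t=\sum_{i=t}^{T-1}\gamma_i$, so that $N/T_t=e^{r_t/4}(1+O(\beta^{40}))$. In phase $0$ we have $\chi_t=1$, hence $Q_t=400+O(\beta^5)$ and $W_t\ge140-o(1)$. It follows that phase $1$ begins when $r_t=D+O(\beta^5)$.

From then on, $Q_t=400+O(\beta^2)$ and $|z_t|^2=Q_t+100r_t+O(\beta^4)$. For $t<t'$ in this period, (5.2) gives
$$
|z_t|^2-|z_{t'}|^2=\sum_{i=t}^{t'-1}\gamma_i(800-700\chi_i)+O(\beta^4).
$$
The speed $800-700\chi_i$ is at least $100$. So, after an initial duration $O(\beta^4)$ in phase $k$, $\chi_t$ equals $1$ if $k$ is even and $0$ if $k$ is odd. Phase $k$ therefore lasts $D_k+O(\beta^4)$ for $1\le k<m$. Since $m\beta^4=o(D_m)$, phase $m$ begins before $T$ and lasts $D_m+O(m\beta^4)$.

*The switch.* By (5.2), after a further duration $O(\beta^4)$ we have $W_t\ge100$ in an even phase and $W_t\le2$ in an odd phase. These bounds give $B(w_t)\ge4$ and $B(w_t)\le-4$, respectively. Call such steps, and all steps of phase $0$, *regular*.

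We claim that $\pi_t$ is the $k$-th vertex at every regular step of phase $k$. Suppose this holds at all earlier regular steps. In phase $0$ it gives $y_t=O(\beta^5)$. Afterwards $|y_t|=O(\beta^{1/2})$, so the drift $-y_t$ contributes $O(\beta^{5/2})$ in total. Irregular steps and errors in the durations contribute $O(m\beta^4\cdot\beta^{-3/2})$.

Hence $y_t$ lies within $O(m\beta^{5/2})$ of the corresponding point on segment $k$ of the ideal path. Each $\ell_i(y_t)$ is then within $O(m\beta)=o(1)$ of its ideal value. By (5.1) and the bounds on $B(w_t)$, the $k$-th argument of $\operatorname{smax}$ exceeds every other by more than $1$. This proves the claim.

*Conclusion.* We obtain $\ell_m(y_T)=m+2+o(1)$. As $m$ is odd, $f(x_T)\ge m+1$, whereas $f^*\le f(0)\le4$. Since $m\asymp\log K$ and $d\sigma^2/(\mu N)=350$, the theorem follows. ∎

### 5.2 Proof of Proposition 4

(a) Take $x_0=0$ and $f(x;\xi)=\frac\mu2|x|^2-\langle\theta+\xi,x\rangle$. The error of an output $\hat x$ is $|\mu\hat x-\theta|^2/(2\mu)$.

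First let $\xi\sim\mathcal N(0,\frac{\sigma^2}{4d}I)$, with prior $\theta\sim\mathcal N(0,\frac{\sigma^2}TI)$. Each query reveals a projection of $\theta+\xi$ of rank at most two. The posterior is therefore Gaussian, and its precision has trace at most $9dT/\sigma^2$. At least $d/2$ eigenvalues of its covariance are at least $\sigma^2/(18T)$.

By Anderson's inequality, $|\mu\hat x-\theta|^2\ge cd\sigma^2/T$ with probability at least $1/2$. Hence some $\theta$ with $|\theta|^2\le8d\sigma^2/T$ has failure probability at least $3/8$.

Next let $\xi\sim\mathcal N(0,\sigma^2/4)$ and $\theta=\pm s$, both along the first axis, with $8Ts^2/\sigma^2=\log(1/(5\delta))$. This number bounds the Kullback–Leibler divergence between the two experiments. By the Bretagnolle–Huber inequality, $|\mu\hat x-\theta|\ge s$ with probability at least $5\delta/4$ for one of the signs. Use the larger of the two bounds.

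(b) Take $x_0=0$ and $f(x;\xi)=\frac L2|x|^2+\xi x^{(1)}$. Let $k=\lceil1/(64\rho)\rceil$ and $\pi=64\delta/k$. Let $\xi=\pm\sigma\pi^{-1/p}$ with probability $\pi/2$ each, and $\xi=0$ otherwise.

With probability at least $32\delta$, one of the last $k$ samples is nonzero. Let $t$ be the last such step. It adds the impulse $-\gamma_t\xi_tv_t^{(1)}v_t$. By the Paley–Zygmund inequality, $(v_t^{(1)})^2\ge1/2$ with probability at least $1/12$.

The later maps $I-\gamma_iLv_iv_i^\top$ are nonexpansive. In expectation they remove a fraction at most $4\rho(k-1)\le1/16$ of the squared norm of the impulse. So at least half of it survives with probability at least $7/8$.

The sign of $\xi_t$ is independent of everything else. Hence, with probability at least $1/2$, $|x_T|$ is at least the norm of the surviving impulse. Altogether, the error is at least $L\gamma^2d\sigma^2\pi^{-2/p}/8$ with probability at least $7\delta/6$. ∎

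## 6 Conclusion

With its standard stepsizes, two-point Gaussian zeroth-order SGD has a sub-Gaussian leading error term under any noise moment above two. For $d\ge\kappa$, its worst-case loss against the minimax dimension term is exactly of order $\log(e+d\kappa^2/T)$. The loss comes from variation of the noise level along the trajectory. The exact rate for $d<\kappa$ remains open in general, including whether the additive $\log\kappa$ is needed when $d\ll\log\kappa$.

## Appendix A. A Useful Lemma

The following is a standard inequality of Fuk–Nagaev (1971) type. We prove it to make the dependence on the moment order explicit.

**Lemma 6.** Let $X_t$ be $\mathcal F_{t+1}$-measurable, and let $q,\ell\ge1$ and $v,y>0$. Assume $\sum_t\mathbb E_t|X_t|^q\le e^{-\ell}y^q$ almost surely. Each of the following conclusions holds with probability at least $1-2e^{-\ell}$.

(a) If $\mathbb E_tX_t=0$ and $\sum_t\mathbb E_tX_t^2\le v$ almost surely, then all partial sums are at most $5\sqrt{v\ell}+4qy$.

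(b) If $X_t\ge0$ and $\sum_t\mathbb E_tX_t\le v$ almost surely, then $\sum_tX_t\le2v+4qy$.

*Proof.* Some $X_t$ exceeds $y$ with probability at most $e^{-\ell}$. Put $\tilde X_t=X_t\mathbf 1\{X_t\le y\}$ and let $0<\lambda\le\ell/(qy)$.

The function $e^{\lambda x}x^{-q}$ is log-convex, and $(\ell/q)^q\le e^\ell$. So on $[1/\lambda,y]$ it is at most $e^{1+\ell}y^{-q}$. Therefore the numbers $r_t=\mathbb E_t[e^{\lambda X_t};\,1/\lambda<X_t\le y]$ sum to at most $e$.

In case (a), $\mathbb E_te^{\lambda\tilde X_t}\le\exp(\lambda^2\mathbb E_tX_t^2+r_t)$. In case (b), $\mathbb E_te^{\lambda\tilde X_t}\le\exp(2\lambda\mathbb E_tX_t+r_t)$. By Ville's inequality, outside probability $e^{-\ell}$ the partial sums are at most $\lambda v+4\ell/\lambda$ and $2v+4\ell/\lambda$, respectively. Take $\lambda=\min\{\sqrt{\ell/v},\ell/(qy)\}$ in (a) and $\lambda=\ell/(qy)$ in (b). ∎

## Appendix B. Proofs for Section 4

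### B.1 Proof of Lemma 1

Condition on $|u_t|$ and apply the identity
$$
\nabla\,\mathbb Ef(x+rU)=\frac dr\,\mathbb E[f(x+r\theta)\theta],
$$
where $\theta$ is uniform on the unit sphere (Flaxman et al., 2005). It gives $\mathbb E_t[x_{t+1}-x_t]=-\gamma_tg_t$. Since $\mathbb Ev_tv_t^\top=I$, we get $\mathbb E_t[A_tv_t]=0$.

The central difference differs from $\langle u_t,\nabla f(x_t;\xi_t)\rangle$ by at most $L\alpha|u_t|^2/2$. Also $|\nabla f-\nabla\bar f|\le L\alpha\sqrt d$. Therefore
$$
|\beta_t|\le dL\alpha\big(1+|u_t|/\sqrt d\big)\le\sigma\Lambda^{-1/2}\big(1+|u_t|/\sqrt d\big).
$$
The moment bounds follow by conditioning on $\xi_t$ and using Cauchy–Schwarz together with $\|\langle v_t,z\rangle\|_q\le C\sqrt q|z|$. Finally, (4.2) follows from smoothness, $|v_t|^2=d$ and $\gamma_tdL\le1/8$. ∎

### B.2 Proof of Lemma 2

Let $I_t$ be the indicator of the event that $V_k+\sum_{i<k}D_i\le R$ for all $k\le t$ and that $\sum_{k\le t}\mathbb E_kU_k\le R/8$. It is $\mathcal F_t$-measurable, and $\sum_tI_tD_t\le R+C\rho R\le CR$.

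We apply Lemma 6 with $\ell=\log(1/\delta')$, using
$$
p^2\rho^{1-1/p}\delta'^{-1/p}\le C\omega,\qquad\rho\ell\le\rho p\,\delta'^{-1/p}\le C\omega,\qquad\gamma\sigma^2\ell\le C\mathcal R .
$$
By (4.3), the partial sums of $I_tX_t$ are at most
$$
C\sqrt{\gamma\sigma^2R\ell}+C\sigma_p\omega\sqrt{R/L}\le C\sqrt{R\mathcal R}.
$$
The conditional variances of $I_tX_t'$ sum to at most $C\Gamma^2\rho R^2$, and the conditional $p$-th moments to at most $(Cp\Gamma R)^p\rho^{p-1}$. So its partial sums are at most $C\Gamma R(\sqrt\omega+\omega)\le CR\omega^{1/4}$, by (4.1). Lemma 6(b) with $q=p/2$ gives
$$
\sum_tI_tU_t\le R/4+Cd\sigma_p^2\omega^2/L\le R/4+C\mathcal R .
$$
These bounds fail with probability at most $6\delta'$. They total at most $R/2$ when $R/\mathcal R$ is large and $\omega$ is small.

Now assume (a)–(c). If $I_t=1$ for all $t<k$, summing the recursion gives $V_k+\sum_{t<k}D_t\le R/4+R/4+R/2=R$. Induction on $k$ completes the proof. ∎

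### B.3 Proof of Lemma 3

Put $z_t=x_t-\bar x$, $w_t=T_t/N$ and
$$
V_t=\mu w_t^5|z_t|^2+\kappa^{-1}w_t^3\bar\Delta(x_t).
$$
Let $\ell_0=\log(10/\delta)$. Let $t_0$ be the first $t\ge0$ with $T_t\ge C_0\ell_0$, for a large universal $C_0$. Since $\ell_0\le C\omega T$, we have $t_0\le n$.

*The initial steps.* By (4.2), $\bar\Delta(x_{t+1})\le\bar\Delta(x_t)+\gamma_tA_t^2$. By the Minkowski and Markov inequalities, outside probability $\delta/10$,
$$
\sum_{t<t_0}\gamma_tA_t^2\le Cp\sigma_p^2\delta^{-2/p}\mu^{-1}\log N .
$$
This sum is empty unless $t_0>0$. In that case $T_{t_0}\le C\ell_0\le Cp\log N$, because $\omega\le1$ implies $\delta^{-1/p}\le T$. Thus
$$
V_{t_0}\le3w_{t_0}^3\bar\Delta(x_0)+\frac{Cp^4\sigma_p^2\delta^{-2/p}\log^4N}{\mu N^3}\le C\mathcal R .
$$

*The recursion.* For $t_0\le t<n$ write $w=w_{t+1}$, $\theta=w^3/\kappa$ and $\lambda=\mu w^5=Lw^2\theta$. Note that $\gamma\le w\gamma_t\le2\gamma$.

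As in Ye (2026a), we use the normalized alignment $\zeta_t=G_t^2/|g_t|^2$, with $\zeta_t=1$ if $g_t=0$. It satisfies $\mathbb E_t\zeta_t=1$, $\mathbb E_t\zeta_t^2\le3$ and $G_t^2\ge2\mu\bar\Delta(x_t)\zeta_t$.

Expand $|z_{t+1}|^2$ and use (4.2) together with $2\lambda\gamma_td\le\theta/4$. The resulting coefficient of $G_t^2$ is at most $-\frac58\theta\gamma_t\le-(\frac38+\frac w4)\theta\gamma_t$. The two weights in $V_t$ increase by at most $5\lambda/T_t$ and $3\theta/T_t$. Therefore $V_{t+1}\le V_t+H_t+X_t+\Xi_t+U_t$, where
$$
\begin{gathered}
H_t=\frac{3\theta\bar\Delta(x_t)}{T_t}(1-\zeta_t),\qquad
X_t=-\gamma_tA_t\langle v_t,2\lambda z_t+\theta g_t\rangle,\qquad
U_t=3\theta L\gamma_t^2dA_t^2,\\
\Xi_t=\tfrac54\mu\gamma_t\lambda|z_t|^2-2\lambda\gamma_tG_t\langle v_t,z_t\rangle-\tfrac14w\theta\gamma_tG_t^2 .
\end{gathered}
$$
Strong convexity gives $\mathbb E_t\Xi_t\le-D_t$, with $D_t=\frac\gamma4(\mu\lambda|z_t|^2+\theta|g_t|^2)$. Set $X_t'=\Xi_t-\mathbb E_t\Xi_t$ and $j_t=\mu\gamma^2$. The condition on $j_t$ holds because $\mu\gamma^2N^{2/p}\le4\rho^{2-2/p}/L$.

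*The hypotheses of Lemma 2.* On $\{V_t\le R\}$ we have $\lambda|z_t|^2\le CR$ and $\theta|g_t|^2\le CLR$. Hence $D_t\le C\rho R$ and
$$
\gamma_t^2|2\lambda z_t+\theta g_t|^2\le C\min\{\gamma D_t,\,j_tR\},\qquad
\lambda^2\gamma_t^2|z_t|^2|g_t|^2\le C\rho RD_t .
$$
With Lemma 1, these inequalities give (4.3). Also $\sum_t\mathbb E_tU_t\le CR_0$.

Since $\zeta_t\ge0$, we have $\mathbb E_te^{a(1-\zeta_t)}\le e^{3a^2/2}$ for $a\ge0$. The coefficient of $1-\zeta_t$ in $H_t\mathbf 1\{V_t\le R\}$ lies in $[0,CR/T_t]$. By Ville's inequality, outside probability $\delta/10$, all partial sums of these terms are at most $CR\sqrt{\ell_0/T_{t_0}}$. This is at most $R/4$ when $C_0$ is large.

Lemma 2 with $R=C\mathcal R$ now gives $V_n\le C\mathcal R$. Since $w_n\ge1/2$, this proves (4.4). ∎

### B.4 Proof of Lemma 4

*The uncontrolled diffusion.* Suppose $b=0$. Then $Y$ is stationary and reversible. Convexity gives $\bar\Delta(\bar x+z/2)\le\bar\Delta(\bar x+z)/2$, so a change of variables yields
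$$
\mathbb E\exp\big(\bar\Delta(Y_r)/(2\tau)\big)\le2^d .
\tag{B.1}
$$
By reversibility,
$$
\sqrt{2\tau}\,\hat B_r=Y_{S-r}-Y_S+\int_0^r\nabla\bar f(Y_{S-a})\,da
$$
defines a Brownian motion. This gives the decomposition of Lyons and Zheng (1988):
$$
2(Y_r-Y_{r'})=\sqrt{2\tau}\,\big[(B_r-B_{r'})-(\hat B_{S-r'}-\hat B_{S-r})\big].
$$

Take a grid of at most $2+LS$ points in $[0,S]$, containing both endpoints and with mesh at most $1/L$. Apply (B.1) at each grid point. On each interval between two grid points, adjacent or not, apply the Gaussian bound $\mathbb P(\sup_{r\le h}|B_r|^2>Ch(d+a))\le e^{-a}$ to both Brownian motions. Extend the bound on $\bar\Delta$ off the grid using
$$
\bar\Delta(x)\le2\bar\Delta(y)+L|x-y|^2 .
\tag{B.2}
$$
For a large universal $C_L$, a union bound proves both assertions with failure probability at most $e^{-6R/\tau}$.

*The controlled diffusion.* Switch $b$ off when $\int|b|^2$ reaches $8R$. This does not change $Y$ at the times in question. By Girsanov's theorem there is a measure $\mathbb Q$ under which $Y$ is the uncontrolled stationary diffusion, and $\mathbb E_{\mathbb Q}(d\mathbb P/d\mathbb Q)^2\le e^{4R/\tau}$. By Cauchy–Schwarz, the failure event has $\mathbb P$-probability at most $(e^{-6R/\tau}e^{4R/\tau})^{1/2}=e^{-R/\tau}$. ∎

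### B.5 Proof of Lemma 5

The assertion concerns only the law of $(x_t)_{n\le t\le T}$. We may therefore construct this process on a space that depends on $\nu$.

*The random clock.* Let $\tau=\gamma\nu/2$. Take the following independent objects: the point $x_n$, the samples $\xi_t$, standard normal scalars $\phi_t$, a point $Y_0$ with density proportional to $e^{-\bar f/\tau}$, and a Brownian motion $B$. Let $\mathcal G_0$ contain all of them except $B$, and let $\mathcal G_r$ add $B$ up to time $r$.

Given $x_t$, put $a_t=\phi_t|\varepsilon_t|$ and $\bar a_t=\operatorname{clip}(|a_t|)$. Let $a_t'$ have the sign of $\phi_t$, and set
$$
a_t'^2=\bar a_t^2\min\{1,\nu/\nu(x_t)\}+(\nu-\nu(x_t))_+,\qquad h_t=\gamma_ta_t'^2/\nu>0 .
$$
Set $\Theta_n=0$ and $\Theta_{t+1}=\Theta_t+h_t$. Define
$$
B^{(t)}_r=\frac{B_{\Theta_t+rh_t}-B_{\Theta_t}}{\sqrt{h_t}}\quad(0\le r\le1),\qquad
\tilde u_t=-\operatorname{sign}(\phi_t)B^{(t)}_1,
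$$
$$
u_t=\tilde u_t+(\phi_t-\langle\tilde u_t,\hat\varepsilon_t\rangle)\hat\varepsilon_t .
$$
Here $\hat\varepsilon_t=\varepsilon_t/|\varepsilon_t|$, or a fixed unit vector if $\varepsilon_t=0$. Obtain $x_{t+1}$ from $(u_t,\xi_t)$ by Algorithm 1.

Each $\Theta_t$ is a stopping time, and $h_t$ is $\mathcal G_{\Theta_t}$-measurable. By the strong Markov property, the $B^{(t)}$ are independent Brownian motions, independent of $\mathcal G_0$. Let $\mathcal F_t$ be generated by $x_n$, $Y_0$ and $(\xi_i,\phi_i,B^{(i)})_{i<t}$.

Then $\tilde u_t$ is standard Gaussian and independent of $(\mathcal F_t,\xi_t,\phi_t)$. Likewise $u_t$ is standard Gaussian and independent of $(\mathcal F_t,\xi_t)$. So $(x_t)$ has the correct law, and $\langle u_t,\varepsilon_t\rangle=a_t$.

We have $\mathbb E_ta_t'^2=\nu$, $a_t'^2\le3M^2\sigma^2$ and $\|a_t'\|_p\le C\sqrt p\,\sigma_p$. By (4.1),
$$
\mathbb E_th_t=\gamma_t,\qquad h_t\le\frac{\Gamma\gamma}J\le\frac C{dJL},\qquad\gamma d\le\frac C{JL}.
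\tag{B.3}
$$

Let $Y$ solve (4.5), with the control on $[\Theta_t,\Theta_{t+1})$ equal to
$$
b_t=z_t/s_{t+1},\qquad\text{where } z_t=x_t-y_t\text{ and }y_t=Y_{\Theta_t}.
$$
After $\Theta_T$ the control is zero.

*The residual noise.* Let $m_t=A_tv_t-\sqrt{\gamma/\gamma_t}\,a_t'\tilde u_t$. Then $\mathbb E_tm_t=0$ and
$$
m_t=\beta_tv_t+\Big(\frac d{|u_t|^2}-1\Big)a_tu_t+a_t(u_t-\tilde u_t)+\big(a_t-\sqrt{\gamma/\gamma_t}\,a_t'\big)\tilde u_t .
$$
The first term has second moment at most $Cd\sigma^2/J$. The second has norm $\big|d-|u_t|^2\big|\,|\langle u_t/|u_t|,\varepsilon_t\rangle|$. By independence of radius and direction, its second moment is at most $2\sigma^2$. The third has second moment at most $4\sigma^2$.

For the fourth term we use
$$
\mathbb E_t(|a_t|-\bar a_t)^2\le\frac{\sigma^2}{J^2}+\frac{\mathbb E_t|a_t|^{p_0}}{(M\sigma)^{p_0-2}}\le\frac{4\sigma^2}J,
$$
$$
\mathbb E_t(\bar a_t-|a_t'|)^2\le\mathbb E_t|\bar a_t^2-a_t'^2|=|\nu-\nu(x_t)|,
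$$
and $(1-\sqrt{\gamma/\gamma_t})^2\le(T-t)/N\le\mu s_t$. Altogether,
$$
\mathbb E_t|m_t|^2\le C\big[\sigma^2+d\sigma^2/J+d\sigma^2\mu s_t+d|\nu-\nu(x_t)|\big].
\tag{B.4}
$$

*One step of the coupling.* For $0\le r\le h_t$ put
$$
W_r=\sqrt{2\tau}(B_{\Theta_t+r}-B_{\Theta_t}),\qquad P_r=W_r+r(b_t-g_t).
$$
Since $W_{h_t}=-\sqrt{\gamma\gamma_t}\,a_t'\tilde u_t$, we have
$$
\psi_t:=x_{t+1}-x_t-P_{h_t}=h_t(g_t-b_t)-\gamma_tG_tv_t-\gamma_tm_t .
$$
The path $Z_r=x_t+\psi_t+P_r-Y_{\Theta_t+r}$ runs from $z_t+\psi_t$ to $z_{t+1}$. It is differentiable, with $\dot Z_r=\nabla\bar f(Y_{\Theta_t+r})-g_t$. Cocoercivity of $\nabla\bar f$ gives
$$
\frac d{dr}|Z_r|^2\le-\frac2L|\dot Z_r|^2+2|\psi_t+P_r||\dot Z_r|\le\frac L2|\psi_t+P_r|^2 .
$$
Integrating and using (B.3), we obtain
$$
\begin{aligned}
\frac{|z_{t+1}|^2}{2s_{t+1}}-\frac{|z_t|^2}{2s_t}\le{}&\frac{\gamma_t}2|b_t|^2+\langle b_t,\psi_t\rangle
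+\frac{C_1}{JLs_{t+1}}\big(\gamma_tG_t^2+h_t|g_t|^2+h_t|b_t|^2\big)\\
&+\frac{C_1}{s_{t+1}}\Big(\gamma^2|m_t|^2+L\int_0^{h_t}|W_r|^2dr\Big),
\end{aligned}
\tag{B.5}
$$
where $C_1\ge1$ does not depend on $K$.

*The potential.* Let $\theta_t=8C_1/(JLs_t)$, and fix $K=8C_1\max\{9,4C_L\}$. Then $\theta_t\le\min\{1/9,1/(4C_L)\}$. Define
$$
V_t=\frac{|z_t|^2}{2s_t}+\theta_t\bar\Delta(x_t)+\frac18\sum_{i=n}^{t-1}h_i|b_i|^2 .
$$
Write $\theta=\theta_{t+1}$. Since $\theta-\theta_t=\theta\gamma_t/s_t$, convexity gives
$$
(\theta-\theta_t)\bar\Delta(x_t)\le H_t+\theta\gamma_t\big(\tfrac14|g_t|^2+|b_t|^2\big),\qquad H_t:=(\theta-\theta_t)\bar\Delta(y_t).
$$
Combining this with (4.2) and (B.5) yields $V_{t+1}\le V_t+H_t+X_t+\Xi_t+U_t$, where
$$
\begin{aligned}
X_t={}&-\gamma_t\langle b_t,m_t\rangle-\theta\gamma_tG_tA_t,\\
U_t={}&\frac C{s_{t+1}}\Big(\gamma^2|m_t|^2+L\int_0^{h_t}|W_r|^2dr+\frac{\gamma^2dA_t^2}J\Big),\\
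\Xi_t={}&\langle b_t,h_tg_t-\gamma_tG_tv_t\rangle+\Big[\big(\tfrac12+\theta\big)\gamma_t-\tfrac{7-\theta}8h_t\Big]|b_t|^2\\
&+\theta\Big[\big(\tfrac{\gamma_t}4+\tfrac{h_t}8\big)|g_t|^2-\tfrac34\gamma_tG_t^2\Big].
\end{aligned}
$$
By (B.3) and $\theta\le1/9$, we have $\mathbb E_t\Xi_t\le-D_t$, with $D_t=\frac{\gamma_t}4(|b_t|^2+\theta|g_t|^2)$.

*The hypotheses of Lemma 2.* Set $X_t'=\Xi_t-\mathbb E_t\Xi_t$ and $j_t=\gamma^2/s_{t+1}$. The condition on $j_t$ follows from $\sum_{i\ge0}(1+i\rho)^{-p/2}\le C/\rho$.

On $\{V_t\le R\}$ we have $|b_t|^2\le CR/s_t$ and $\theta|g_t|^2\le CLR$. Hence $D_t\le C\rho R$ and
$$
\gamma^2(|b_t|+\theta|g_t|)^2\le C\min\{\gamma D_t,\,j_tR\},
$$
$$
\|\Xi_t\|_q\le Cq\frac{\Gamma\gamma}J\big(|b_t||g_t|+|b_t|^2+\theta|g_t|^2\big)
\le Cq\frac{\Gamma\gamma}J\sqrt{\frac{JLRD_t}\gamma}.
$$
These give the bounds on $X_t$ and $X_t'$ in (4.3). Next,
$$
L\int_0^{h_t}|W_r|^2dr=Lh_t\gamma\gamma_ta_t'^2\int_0^1|B_r^{(t)}|^2dr\le\frac{C\gamma^2a_t'^2}J\int_0^1|B^{(t)}_r|^2dr .
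$$
Together with $\|\,|m_t|\,\|_p\le Cp\sqrt d\,\sigma_p$, this gives the bound on $U_t$ in (4.3).

By (B.4), (4.7) and (4.1),
$$
\sum_t\mathbb E_tU_t\le C\big(\gamma\sigma^2\Lambda+R_0\Lambda/J+R_0+\mathcal D_\nu\big)\le C(\mathcal R+\mathcal D_\nu).
$$
So condition (b) holds when $C_*$ is large and $C_*\mathcal D_\nu\le R$.

By (B.1), $\mu|Y_0-\bar x|^2\le C\mathcal R$ outside probability $\delta'$. Since $s_n\ge1/\mu$, (4.4) then gives $V_n\le C\mathcal R\le R/4$, which is condition (a).

Apply Lemma 4 with $S=4\Gamma/\mu\ge\Theta_T$. As $\tau\le\gamma\sigma^2$ and $\log(2+LS)\le C\Lambda$, its hypothesis holds for large $C_*$, and it fails with probability at most $\delta'$. If $V_t\le R$, the control energy up to time $\Theta_t$ is at most $8R$, so $\bar\Delta(y_t)\le C_LR$. The sums in condition (c) are therefore at most $\theta_TC_LR\le R/4$.

*Conclusion.* Lemma 2 gives $V_t\le R$ for $n\le t\le T$. In particular $|z_t|^2\le2s_tR$. By (B.2), $\bar\Delta(x_T)\le2C_LR+2KR$, which is the first assertion.

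For the second assertion, let $\bar h=C/(dL)$ be an upper bound on $h_t$ from (B.3). Then $\mathbb E_te^{h_t/\bar h}\le e^{2\gamma_t/\bar h}$, so for each fixed $t$,
$$
\mathbb P(\Theta_T-\Theta_t>2s_t+\bar ha)\le e^{-a}.
$$
Apply this at the earliest index in each of the $O(\Lambda)$ dyadic ranges of $s_t$. Outside probability $\delta'$, for all $t$,
$$
\Theta_T-\Theta_t\le Cs_t\big(1+d^{-1}\log(e\kappa/\delta)\big)\le Cs_tR/R_0 .
$$
Lemma 4 now gives $|y_t-y_T|^2\le Cs_tR^2/R_0$. Combining this with the bounds on $z_t$ and $z_T$ proves (4.8). The total failure probability is at most $9\delta'$. ∎
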